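# The Price of Perfect Stealth in Adversarial Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the unprotected features of a predictive model are falsified with probability $\gamma$. For a detector-based switched model, Eriksson, Zachariah and Teixeira showed that the attacker loses nothing by evading the detector. We ask what it loses by evading *every* detector, that is, by leaving the feature distribution unchanged, when the defender may use any model. For $k$ outcomes the risk is typically of order $k$. We prove that the attacker loses at most $(1-\gamma)^2$ times a concentration constant of the regression function, which does not grow with $k$ in standard models. For Gaussian data we obtain a finer bound, and show that undetectable and arbitrary attacks make the unprotected features worthless at the same attack probability. The regression constants are optimal. A corresponding bound holds for the logistic loss.

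## I. Introduction

Anomaly detection is deployed on the premise that an attacker who must remain hidden can do less harm. The strongest form of hiding is to produce false data with exactly the distribution of clean data. No test can expose such an attack, however many samples it inspects. The damage that an attacker gives up by accepting this restriction therefore limits what any monitoring scheme can add to a well-designed predictor.

Eriksson, Zachariah and Teixeira [1] study prediction with protected and unprotected features under attacks that occur with a given probability. They prove that, against their switched model, evading its one detector is costless. Attacks that evade all detectors have been studied in control, against a fixed estimator or controller [2], [3]. On the defending side, clipping goes back to Huber [4], and Dworczak and Smolin [5] show that optimal responses to a possibly misaligned adviser confine beliefs to a trust region. The closest precedent for our comparison is in mechanism design. Quotas can approximately enforce a distribution across $k$ independent decisions [6], with error bounds of order $k^{-1/2}$ per decision for finitely many types [7]. A single cap is nearly optimal for delegating many independent decisions [8]. To our knowledge, none of this work bounds the gap between the minimax risks under arbitrary and undetectable attacks.

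We bound this gap without assuming independence or linearity. Our contributions are (i) a dimension-free bound for regression, with the optimal constant for every $\gamma$, (ii) sharp additive and multiplicative bounds for Gaussian data, together with the exact attack probability at which unprotected features lose their value, and (iii) a dimension-free bound for the logistic loss. The game restricted to undetectable attacks is a weak optimal transport problem, whose quadratic case is understood [9], [10]. The new step is to pass from that game to arbitrary attacks.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathbb V$ is variance or covariance, and $a_+=\max(a,0)$. A convex function $h$ has subdifferential $\partial h$ and conjugate $h^*$. The *spread* [11] of a random vector $w$ is
$$\operatorname{spr}(w)=\sup\{\mathbb V[s(w)] : s \text{ is real-valued and 1-Lipschitz}\}.$$
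It is at most the Poincaré constant of $w$, the least $C$ such that $\mathbb V[s(w)]\le C\,\mathbb E\|\nabla s(w)\|^2$ for all smooth $s$.

## II. Problem Formulation

As in [1], the features have a protected part $x_{\rm p}$ and an unprotected part $x_{\rm u}$. Both parties see $x_{\rm p}$ and neither can change it, so the game is played separately at each of its values. We fix that value, condition all distributions on it, and write $x$ for $x_{\rm u}\in\mathbb R^d$.

The outcome $y\in\mathbb R^k$ may be a scalar, a state vector, or the outcomes of $k$ samples that are attacked together. Fix a Borel version $m=m(x)$ of $\mathbb E[y\mid x]$. We consider (i) regression, with $\mathbb E\|y\|^2<\infty$ and
$$\ell(v,y)=\|y-v\|^2,$$
and (ii) classification, with $y\in\{0,1\}^k$ and
$$\ell(v,y)=\sum_{i=1}^k\log(1+e^{v_i})-y^\top v.$$

In (i), let $\sigma$ be the identity and $\kappa=2$. In (ii), let $\sigma$ be the coordinatewise logistic function and $\kappa=1$, and assume $m=\sigma(\eta)$ with $\mathbb E\|\eta\|^2<\infty$. In both cases $\ell(v,y)$ equals $\ell(v,0)-\kappa y^\top v$ plus a function of $y$, and $\nabla_v\ell(v,0)=\kappa\sigma(v)$.

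**Definition 1.** An *attack* is a possibly random rule that observes $(x,y)$ and outputs $z\in\mathbb R^d$. A *model* is any Borel map $f:\mathbb R^d\to\mathbb R^k$. If $\pi$ is the law of $(z,y)$ and attacks occur with probability $\gamma\in(0,1)$, the risk is
$$R(f,\pi)=(1-\gamma)\,\mathbb E[\ell(f(x),y)]+\gamma\,\mathbb E_\pi[\ell(f(z),y)].$$

Every $\pi$ with the correct marginal for $y$ is realizable, by drawing $z$ from $\pi(\cdot\mid y)$. The models include every combination of a detector, a nominal model and a recovery model.

**Definition 2.** An attack is *undetectable* if $z$ has the same law as $x$. The set of these attacks is $\mathcal U$.

A stealthy attack in [1] never triggers one specified detector. An undetectable attack triggers each detector at exactly its false alarm rate.

**Definition 3.** The *price of perfect stealth* is $\Delta=R_{\rm all}-R_{\rm und}\ge0$, where
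$$R_{\rm all}=\inf_f\sup_\pi R(f,\pi),\qquad R_{\rm und}=\sup_{\pi\in\mathcal U}\inf_fR(f,\pi).$$

In $R_{\rm all}$, the attacker is unrestricted and knows the model. In $R_{\rm und}$, the attacker must be undetectable and the defender knows the attack. Every class of attacks containing $\mathcal U$, such as one defined by a divergence budget [2], has a value between these two, in either order of play. Our goal is to bound $\Delta$ and to find a model that meets the bound.

## III. Theoretical results

We first solve the restricted game. For $\pi\in\mathcal U$, put
$$b_\pi(z)=\mathbb E_\pi[y\mid z],\qquad p_\pi=(1-\gamma)m+\gamma b_\pi.$$
Since $z$ and $x$ have the same law,
$$R(f,\pi)=\mathbb E\big[\ell(f(x),0)-\kappa\,p_\pi(x)^\top f(x)\big]+\text{const}.\tag{1}$$
The best response is therefore $f_\pi=\sigma^{-1}(p_\pi)$. Its risk is
$$\mathbb E\|y\|^2-\mathbb E\|p_\pi\|^2\ \text{ in (i)},\qquad \mathbb E[H(p_\pi)]\ \text{ in (ii)},\tag{2}$$
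where $H$ is the sum of the binary entropies of the coordinates. In (ii), the inequalities $p_{\pi,i}\ge(1-\gamma)m_i$ and $1-p_{\pi,i}\ge(1-\gamma)(1-m_i)$ give
$$|f_{\pi,i}|\le|\eta_i|+\log\frac{2}{1-\gamma}.\tag{3}$$
Thus $f_\pi$ is square integrable in both cases.

**Definition 4.** Let $\pi^*\in\mathcal U$ have best response $f^*$, and let $h$ be proper, convex and lower semicontinuous. We call $(\pi^*,h)$ a *saddle pair* if $-y\in\partial h(f^*(z))$ almost surely under $\pi^*$. For such a pair, set
$$\psi(v)=\ell(v,0)+\kappa h(v),\qquad K_t=\{v:\psi(v)\le t\},$$
$$Q_m(v)=(1-\gamma)\ell(v,m)+\gamma\psi(v).$$

For the squared loss, the existence of a saddle pair is a form of [9, Theorem 1.2]. We include a proof that covers both losses.

**Lemma 1.** A saddle pair exists. For every saddle pair:

(a) $R_{\rm und}=R(f^*,\pi^*)=\max_{\pi\in\mathcal U}R(f^*,\pi)$.

(b) $f^*(x)$ minimizes $Q_{m(x)}$ almost surely.

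(c) If $f$ takes all its values in $K_t$, then for every attack $\pi$,
$$R(f,\pi)\le R_{\rm und}+\mathbb E\big[(1-\gamma)\ell(f(x),m)+\gamma t-\min Q_m\big].\tag{4}$$

*Proof.* The set $\mathcal B=\{b_\pi:\pi\in\mathcal U\}$ is convex and bounded in $L^2$. It is also weakly compact. Indeed, the marginals are fixed, so any sequence in $\mathcal U$ has a subsequence $\pi_n$ converging weakly to some $\pi\in\mathcal U$. By uniform integrability, $\mathbb E_{\pi_n}[w(z)^\top y]\to\mathbb E_\pi[w(z)^\top y]$ for bounded continuous $w$, and such $w$ are dense in $L^2$.

The functionals (2) are concave and norm continuous on $\mathcal B$, so they attain their maximum at some $b_{\pi^*}$. Differentiate along the segment from $b_{\pi^*}$ to $b_\pi$, using (3) for domination in (ii). This gives
$$\mathbb E_\pi[f^*(z)^\top y]\ge\mathbb E_{\pi^*}[f^*(z)^\top y]\qquad\text{for all }\pi\in\mathcal U.$$
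Every coupling of $f^*(z)$ with $y$ lifts to an element of $\mathcal U$. Hence $(f^*(z),-y)$ maximizes the expected inner product among all couplings of its marginals. By the Knott–Smith criterion [12, Theorem 2.12], such a coupling of square-integrable vectors is concentrated on the graph of the subdifferential of a proper lower semicontinuous convex function. This proves existence.

Now take any saddle pair. The variables $h(f^*(z))$ and $h^*(-y)$ have integrable affine lower bounds and the integrable sum $-y^\top f^*(z)$, so both are integrable. Let $U(y)=\sup_v[\ell(v,y)-\psi(v)]$. By the subgradient inequality, the supremum is attained at $v=f^*(z)$, almost surely under $\pi^*$. Therefore
$$R(f^*,\pi^*)=(1-\gamma)\mathbb E[\ell(f^*(x),y)]+\gamma\,\mathbb E[\psi(f^*(x))]+\gamma\,\mathbb E[U(y)].\tag{5}$$
Since $\ell(v,y)\le\psi(v)+U(y)$, the right side bounds $R(f^*,\pi)$ for every $\pi\in\mathcal U$. As $f^*$ is a best response to $\pi^*$, (a) follows.

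Subdifferentials are closed and convex, so conditioning on $z$ gives $-b_{\pi^*}\in\partial h(f^*)$. Thus $\partial Q_m(f^*)$ contains $\kappa(\sigma(f^*)-p_{\pi^*})=0$, which is (b).

Finally, if $f$ takes values in $K_t$, then
$$R(f,\pi)\le(1-\gamma)\mathbb E[\ell(f(x),y)]+\gamma t+\gamma\,\mathbb E[U(y)].\tag{6}$$
Subtracting (5), conditioning on $x$ and using (b) gives (c). ∎

Against undetectable attacks, it is thus enough to *penalize* $\psi$. Protection against all attacks is obtained by *constraining* $\psi$, and (4) measures the cost of doing so. The next lemma shows that, at a suitable level $t$, this cost is the variance of a Lipschitz function. Combining strong convexity with concentration is in the spirit of Chatterjee's analysis of constrained least squares [13].

**Lemma 2.** Let $\psi$ be proper and lower semicontinuous, with $\psi-\alpha\|\cdot\|^2$ convex for some $\alpha>0$. Put $\beta=1-\gamma+\gamma\alpha$. For $t\ge t_0:=\min\psi$, let $K_t=\{\psi\le t\}$ and
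$$D_t(w)=(1-\gamma)\operatorname{dist}(w,K_t)^2+\gamma t-\min_v\big[(1-\gamma)\|w-v\|^2+\gamma\psi(v)\big].$$
For every square-integrable $m$, there are $t\ge t_0$ and a function $s$ with Lipschitz constant $L=(1-\gamma)/\sqrt\beta$ such that
$$\mathbb E[D_t(m)]=\mathbb V[s(m)].$$
If $\psi$ is even, so is $s$.

*Proof.* Let $e(w)$ be the minimum above, $v(w)$ its minimizer, and $P_t$ the projection onto $K_t$. Strong convexity and $\psi(P_tw)\le t$ give
$$D_t(w)\ge\beta\,\|P_tw-v(w)\|^2.$$
Both $e$ and the squared distance are multiples of Moreau envelopes. They are therefore continuously differentiable, $v(\cdot)$ is continuous, and
$$\nabla D_t(w)=2(1-\gamma)\big(v(w)-P_tw\big).$$
It follows that $\|\nabla D_t\|\le2L\sqrt{D_t}$. Hence $\sqrt{D_t+\epsilon}$ is $L$-Lipschitz for every $\epsilon>0$, and so is $\sqrt{D_t}$.

The function
$$N(w)=\psi(v(w))=\gamma^{-1}\big[e(w)-(1-\gamma)\|w-v(w)\|^2\big]$$
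is continuous. If $N(w)=t$, then $v(w)\in K_t$, which forces $D_t(w)=0$. Define
$$s_t(w)=\operatorname{sign}(N(w)-t)\sqrt{D_t(w)}.$$
Any segment whose endpoints have opposite signs contains a zero of $D_t$. Therefore $s_t$ is also $L$-Lipschitz. It is even when $\psi$ is even.

It remains to centre $s_t$. The map $t\mapsto\operatorname{dist}(w,K_t)$ is convex, hence continuous for $t>t_0$. It is continuous at $t_0$ because $K_t$ contains the minimizer of $\psi$ and lies within distance $\sqrt{(t-t_0)/\alpha}$ of it. The sign changes only at $t=N(w)$, where $D_t(w)=0$. So $t\mapsto s_t(w)$ is continuous.

Since $|s_t(m)-s_t(0)|\le L\|m\|$, the mean $\mathbb E[s_t(m)]$ is continuous in $t$. It is nonnegative at $t_0$. It tends to $-\infty$ as $t\to\infty$, because $D_t(0)\ge\gamma t-e(0)$. It therefore vanishes at some $t$, and there $\mathbb E[D_t(m)]=\mathbb E[s_t(m)^2]=\mathbb V[s_t(m)]$. ∎

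We can now prove the main result.

**Proposition 1.** For regression,
$$\boxed{\;\Delta\le(1-\gamma)^2\operatorname{spr}(m).\;}\tag{7}$$
More precisely, for some $t$, the projection of $m(x)$ onto $K_t$ has risk at most $R_{\rm und}+(1-\gamma)^2\operatorname{spr}(m)$ under every attack. For each $\gamma$, the factor $(1-\gamma)^2$ cannot be reduced.

*Proof.* For this model, the expectation in (4) is $\mathbb E[D_t(m)]$. Since $\psi=\|\cdot\|^2+2h$, Lemma 2 applies with $\alpha=\beta=1$ and gives (7).

For optimality, take $k=1$. Let $x=m$ equal $1-\epsilon$ with probability $\epsilon$, and $-\epsilon$ otherwise. Let $y=m\pm2\epsilon/\gamma$, with an independent fair sign. Then $\mathbb E[y]=0$ and $\gamma\,\mathbb E|y|\ge2\epsilon\ge\mathbb E|m|$.

Let $a\le a'$ be the values of a model at the two possible inputs. The attacker can induce $a'$ when $y<0$ and $a$ otherwise. Expanding the squares and dropping the terms in $f^2$ gives
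$$R(f,\pi)-\mathbb E[y^2]\ge(a'-a)\big(\gamma\,\mathbb E|y|-(1-\gamma)\mathbb E|m|\big)\ge0.$$
So $R_{\rm all}\ge\mathbb E[y^2]$.

On the other hand, $y\ge-\epsilon-2\epsilon/\gamma$. Every undetectable attack therefore has $p_\pi\ge1-\gamma-3\epsilon$ at the rare input. By (2), $\Delta\ge\epsilon(1-\gamma-3\epsilon)^2$ for small $\epsilon$. In one dimension, $\operatorname{spr}(m)=\mathbb V[m]=\epsilon(1-\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎

The bound needs nothing of the noise $y-m$ beyond a second moment. Two cases show its scope.

**Corollary 1.** For regression:

(a) If $x$ is log-concave and $m$ is $L$-Lipschitz, then $\Delta\le CL^2\|\mathbb V[x]\|$ for a universal constant $C$.

(b) Suppose that $k$ independent samples with scalar outcomes are predicted jointly, and that an attack covers all of them. If each $m_i$ has Poincaré constant at most $C_0$, then
$$0\le\frac{R_{\rm all}}k-\frac1k\sum_{i=1}^kR_{\rm und}^{(i)}\le\frac{(1-\gamma)^2C_0}{k},$$
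where $R_{\rm und}^{(i)}$ is the value for sample $i$ alone.

*Proof.* The recent proofs of the Kannan–Lovász–Simonovits conjecture [14, Theorem 1.1], [15] show that isotropic log-concave laws have Poincaré constant at most a universal $C$. An affine change of variables gives $\operatorname{spr}(m)\le CL^2\|\mathbb V[x]\|$, proving (a). No other result here uses these preprints.

For (b), the product of the attacks $\pi_i^*$ and (2) give $R_{\rm und}\ge\sum_iR^{(i)}_{\rm und}$. Applying $f_i^*$ to each sample gives the reverse inequality by Lemma 1(a), since each marginal of an undetectable attack is undetectable. The Poincaré constant of a product is at most the largest constant of its factors [16], so $\operatorname{spr}(m)\le C_0$. ∎

Bounded covariance alone would not suffice. Let $\gamma<1/2$ and $y=x=B\xi$, where $B\in\{0,1\}$ is a fair coin and $\xi\sim\mathcal N(0,I_k)$ is independent of it. By (2) and the triangle inequality, $R_{\rm und}\le\mathbb E\|y\|^2-(1-2\gamma)^2k/2$. Consider the attack that sends $-y$ if $y\ne0$, and a fresh standard Gaussian vector otherwise. It gives
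$$R(f,\pi)-\mathbb E\|y\|^2\ge\frac{1+\gamma}2\,\mathbb E\|f(\xi)\|^2-(1-2\gamma)\,\mathbb E[\xi^\top f(\xi)]\ge-\frac{(1-2\gamma)^2k}{2(1+\gamma)}.$$
Thus $\Delta\ge\gamma(1-2\gamma)^2k/(2+2\gamma)$, although $\mathbb V[m]=I/2$.

We next let $(x,y)$ be jointly Gaussian and, after subtracting the means given $x_{\rm p}$, centred. Write
$$A=\mathbb V[m]\neq0,\qquad S=\mathbb V[y]\succ0,\qquad\rho^2=\max_{u\ne0}\frac{u^\top Au}{u^\top Su}.$$
Here $\rho\in(0,1]$ is the largest canonical correlation between the outcome and the unprotected features, given the protected ones. Discarding the unprotected features gives risk $\operatorname{tr}S$. Their value is therefore measured by the gains
$$G_{\rm all}=\operatorname{tr}S-R_{\rm all}\ge0,\qquad G_{\rm und}=\operatorname{tr}S-R_{\rm und}.$$

**Proposition 2.** For Gaussian regression,
$$\Delta\le\frac12\Big(1-\gamma-\frac\gamma\rho\Big)_+^2\|A\|\tag{8}$$
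and
$$\frac2\pi\,G_{\rm und}\le G_{\rm all}\le G_{\rm und}.\tag{9}$$
Each gain is positive if and only if $\gamma<\rho/(1+\rho)$.

*Proof.* We begin with an explicit saddle pair, which recovers the Gaussian transport solution of Alfonsi and Jourdain [10]. Let $\Lambda$ solve the concave program
$$\max_{\Lambda\succeq0}\ (1-\gamma)^2\operatorname{tr}\big(\Lambda(I+\Lambda)^{-1}A\big)-\gamma^2\operatorname{tr}(\Lambda S).\tag{10}$$
A maximizer exists since $S\succ0$. With $T=(I+\Lambda)^{-1}$, the optimality conditions are
$$W:=\gamma^2S-(1-\gamma)^2TAT\succeq0,\qquad\Lambda W=0.$$

Define $\pi^*$ by giving $z$ the law of $x$ and setting $\gamma y=-(1-\gamma)Tm(z)+n$, with $n\sim\mathcal N(0,W)$ independent of $z$. Then $y\sim\mathcal N(0,S)$, so $\pi^*\in\mathcal U$. Its best response is $f^*=(1-\gamma)\Lambda Tm$.

Let $E$ be the range of $\Lambda$, and $\Lambda^+$ its pseudoinverse. Put $h(v)=v^\top\Lambda^+v/(2\gamma)$ on $E$, and $h=\infty$ elsewhere. Since $n\perp E$, the projection of $-\gamma y$ onto $E$ is $\Lambda^+f^*(z)$. Hence $(\pi^*,h)$ is a saddle pair, and $G_{\rm und}=\mathbb E\|f^*\|^2$.

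Use orthonormal coordinates in which $\Lambda=\operatorname{diag}(\lambda_i)$. If $\lambda_i>0$, then $W_{ii}=0$, so
$$\frac{\lambda_i}{1+\lambda_i}=1-\frac{\gamma\sqrt{S_{ii}}}{(1-\gamma)\sqrt{A_{ii}}}\le1-\frac{\gamma}{(1-\gamma)\rho}.\tag{11}$$
Consequently,
$$G_{\rm und}=\sum_{i:\lambda_i>0}g_i^2,\qquad g_i=(1-\gamma)\sqrt{A_{ii}}-\gamma\sqrt{S_{ii}}>0.$$
If $\gamma\ge\rho/(1+\rho)$, then (11) forces $\Lambda=0$. Both gains vanish and all claims hold. Otherwise $W\succeq0$ rules out $\Lambda=0$, so $G_{\rm und}>0$. We assume this from now on.

To prove (9), predict $c_i\operatorname{sign}(m_i)$ with $c_i=\sqrt{2/\pi}\,g_i$ in the coordinates with $\lambda_i>0$, and predict zero in the others. Under any attack, an active coordinate contributes at most
$$S_{ii}+c_i^2-2c_i\big((1-\gamma)\mathbb E|m_i|-\gamma\,\mathbb E|y_i|\big)=S_{ii}-\frac2\pi g_i^2.$$
Summing gives (9), and with it the threshold for $G_{\rm all}$.

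To prove (8), we use the fact that the attacker cannot generally attain (6). For $v\in E$, put $u=v-f^*(z)$ and $q=u^\top\Lambda^+u$. Expanding two quadratics around their common optimizer $f^*(z)$ gives, almost surely under $\pi^*$,
$$Q_{m(z)}(v)=\min Q_{m(z)}+\|u\|^2+q,\qquad\gamma\ell(v,y)=\gamma\psi(v)+\gamma U(y)-q.$$
Therefore
$$D_t(m(z))=\min_{v\in K_t}\big[\|u\|^2+q+\gamma(t-\psi(v))\big],$$
$$\gamma\max_{v\in K_t}\ell(v,y)=\gamma t+\gamma U(y)-\min_{v\in K_t}\big[q+\gamma(t-\psi(v))\big].\tag{12}$$

Let $\nu=\|\Lambda\|/(1+\|\Lambda\|)$. Since $\|u\|^2\le\|\Lambda\|q$, we have $q\ge(1-\nu)(\|u\|^2+q)$. The minimum in (12) is thus at least $(1-\nu)D_t(m(z))$.

The left side of (12) depends only on $y$. Its expectation therefore bounds the attacked part of the risk under *every* attack, and (6) improves by $(1-\nu)\mathbb E[D_t(m)]$. For the projection $f$ of $m$ onto $K_t$, we obtain
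$$\sup_\pi R(f,\pi)\le R_{\rm und}+\nu\,\mathbb E[D_t(m)].\tag{13}$$

Lemma 2 applies with $\alpha=1+1/(\gamma\|\Lambda\|)$, that is, $\beta=1/\nu$. It gives an even function $s$ with $L^2=(1-\gamma)^2\nu$. An even function $\phi$ of a standard Gaussian vector has no Hermite component of degree one, so $\mathbb V[\phi]\le\frac12\mathbb E\|\nabla\phi\|^2$. Taking $\phi(\xi)=s(A^{1/2}\xi)$ in (13) yields
$$\Delta\le\tfrac12(1-\gamma)^2\nu^2\|A\|.$$
Together with (11), this is (8). ∎

**Proposition 3.** For every $\rho$ and $\gamma<\rho/(1+\rho)$, the bound (8) is asymptotically attained as $k\to\infty$ by $S=I_k$, $A=\rho^2I_k$. The constant $2/\pi$ in (9) is optimal already for $k=1$.

*Proof.* Take these covariances and put $g=(1-\gamma)\rho-\gamma$. A multiple of the identity solves (10), so $G_{\rm und}=kg^2$. The right side of (8) is $g^2/2$.

A model with finite worst-case risk has a bounded range $K$. Let $\omega(\theta)=\sup_{v\in K}\theta^\top v$, and let $r\ge0$ be its average over the unit sphere. By choosing from a countable dense subset of $K$, the attacker comes arbitrarily close to the loss
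$$\sup_{v\in K}\|y-v\|^2\ge\big(\|y\|+\omega(-y/\|y\|)\big)_+^2.$$
On clean data, $\|m-f(x)\|\ge(\|m\|-\omega(m/\|m\|))_+$.

The norm and direction of an isotropic Gaussian vector are independent. With $\chi=\|y\|$, Jensen's inequality bounds the worst-case risk from below by
$$(1-\gamma)\big[k(1-\rho^2)+\mathbb E(\rho\chi-r)_+^2\big]+\gamma\,\mathbb E(\chi+r)^2.$$
Set $r_0=g\,\mathbb E\chi$ and $\epsilon^2=\mathbb E(r_0-\rho\chi)_+^2$. Subtracting the last display from $k$ shows that the gain of the model is at most
$$r_0^2-(r-r_0)^2+(1-\gamma)\mathbb E(r-\rho\chi)_+^2.$$
The expectation is at most $(\epsilon+|r-r_0|)^2$. Maximizing over $|r-r_0|$ gives $G_{\rm all}\le r_0^2+\epsilon^2/\gamma$, and hence
$$G_{\rm all}\le g^2(\mathbb E\chi)^2\Big(1+\gamma^{-1}\Pr\big[\rho\chi<g\,\mathbb E\chi\big]\Big).$$

As $k\to\infty$, the probability decays exponentially because $g<\rho$, and $k-(\mathbb E\chi)^2\to1/2$. With (8), this gives $\Delta\to g^2/2$.

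For $k=1$, we have $(\mathbb E\chi)^2=2/\pi$, and the probability tends to zero as $\gamma\uparrow\rho/(1+\rho)$. With (9), this gives $G_{\rm all}/G_{\rm und}\to2/\pi$. ∎

The logistic loss is not strongly convex, so Lemma 2 does not apply to it. Joint convexity of relative entropy takes its place.

**Proposition 4.** For classification,
$$\Delta\le\frac{1-\gamma}{4}\operatorname{spr}(\eta).$$
For some $t$, the model $f(x)=\arg\min_{v\in K_t}\ell(v,m(x))$ meets this bound.

*Proof.* Take a saddle pair and replace $h$ by $\max_y[-y^\top v-h^*(-y)]$, where $y$ ranges over the outcomes of positive probability. The new function is at most $h$. Almost surely under $\pi^*$, the term indexed by the realized $y$ equals $h$ at $f^*(z)$. We thus still have a saddle pair. Now $h$ is finite, its subgradients lie in $-[0,1]^k$, and $\psi$ is continuous and bounded below.

The function $Q_{\sigma(w)}(v)$ is jointly continuous. It is strictly convex in $v$, and coercive in $v$ locally uniformly in $w$. Its minimizer $v(w)$ is therefore continuous, and so is $N(w)=\psi(v(w))$. Let $t$ be a median of $N(\eta)$. The set $Z=\{N=t\}$ is closed, and it is nonempty by the intermediate value theorem.

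Fix $w$, let $w'$ be a nearest point of $Z$, and put $v'=v(w')$. Optimality of $v'$ gives $b\in[0,1]^k$ with
$$-b\in\partial h(v'),\qquad\sigma(v')=(1-\gamma)\sigma(w')+\gamma b.$$
Let $p=(1-\gamma)\sigma(w)+\gamma b$, and let $\mathrm{KL}$ be the sum of the coordinatewise binary relative entropies. For every $v$,
$$\begin{aligned}Q_{\sigma(w)}(v')-Q_{\sigma(w)}(v)&\le\ell(v',p)-\ell(v,p)\le\mathrm{KL}\big(p\,\|\,\sigma(v')\big)\\&\le(1-\gamma)\,\mathrm{KL}\big(\sigma(w)\,\|\,\sigma(w')\big)\le\frac{1-\gamma}8\|w-w'\|^2.\end{aligned}$$
The four steps use the subgradient inequality, the identity $\min_v\ell(v,p)=H(p)$, joint convexity of $\mathrm{KL}$, and $\sigma'\le1/4$.

Since $\psi(v')=t$, we have $v'\in K_t$. Taking $w=\eta$ shows that the integrand in (4) is at most $(1-\gamma)\operatorname{dist}(\eta,Z)^2/8$.

As in Lemma 2, the function $s(w)=\operatorname{sign}(N(w)-t)\operatorname{dist}(w,Z)$ is 1-Lipschitz. Zero is a median of $s(\eta)$, and a mean lies within one standard deviation of any median. Hence $\mathbb E[s(\eta)^2]\le2\mathbb V[s(\eta)]\le2\operatorname{spr}(\eta)$. ∎

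## IV. Method

For Gaussian regression, the proofs give a defence that needs only the clean means and covariances.

1. Regress out the protected features and compute $m$, $A$ and $S$.
2. Solve (10) and form the ellipsoids $K_t=\{v\in\operatorname{range}\Lambda:\ \|v\|^2+\gamma^{-1}v^\top\Lambda^+v\le t\}$.
3. Choose $t\ge0$ to minimize the convex function $(1-\gamma)\mathbb E[\operatorname{dist}(m,K_t)^2]+\gamma t$.
4. At test time, project the ordinary prediction $m$ onto $K_t$ and add back $\mathbb E[y\mid x_{\rm p}]$.

Step 3 minimizes $\mathbb E[D_t(m)]$, so by (13) the resulting model meets the bound (8). For other distributions, the ellipsoids are replaced by the sets in Definition 4, and (7) applies. These guarantees concern population quantities. We do not analyse estimation error.

## V. Numerical results

We evaluate the formulas on the synthetic example of [1], without simulation. There $y=\sum_{i=1}^4x_i$, and the features are Gaussian with unit variances. The only nonzero covariances are $0.8$ between $x_1$ and $x_3$ and between $x_2$ and $x_4$. Taking $x_1,x_2$ as protected gives $A=S=0.72$ and $\rho=1$.

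The baseline is the linear switched model of [1]. We use the energy threshold $\tau=9.21$, which gives a false alarm rate of 1%. Minimizing the risk in [1, Proposition 2] under its secure recovery constraint gives a gain, as a fraction of $S$, of
$$\frac{\big((1-\gamma)F-\gamma\sqrt{2\tau/\pi}\big)_+^2}{(1-\gamma)F+\gamma\tau},\qquad F=\Pr[\chi_4^2\le\tau]\approx0.944.$$

The table lists per-sample gains as fractions of $S$. The three model columns hold under arbitrary attacks. The projection column concerns ten samples attacked and predicted together. The last column is $G_{\rm und}/\operatorname{tr}S=(1-2\gamma)^2$, which no model can exceed for any $k$.

| $\gamma$ | Switched [1], $k=1$ | Sign model (9), $k=1$ | Projection (8), $k=10$ | Upper limit |
|---|---|---|---|---|
| 0.05 | 0.443 | ≥ 0.515 | ≥ 0.769 | 0.81 |
| 0.1 | 0.208 | ≥ 0.407 | ≥ 0.608 | 0.64 |
| 0.2 | 0.028 | ≥ 0.229 | ≥ 0.342 | 0.36 |
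| 0.3 | 0 | ≥ 0.101 | ≥ 0.152 | 0.16 |
| 0.4 | 0 | ≥ 0.025 | ≥ 0.038 | 0.04 |

The switched model discards the unprotected features at $\gamma\approx0.28$, although they remain useful for all $\gamma<1/2$. With ten samples, the projection secures against arbitrary attacks at least 95% of the gain available against undetectable ones.

## VI. Conclusion

When the regression function concentrates, an attacker who evades every detector gives up only a bounded amount of risk, regardless of the number of outcomes. A fixed projection onto one convex set is then nearly as good as a defender who could both force the attack to be undetectable and learn its law. The constants for regression are optimal, and without concentration the gap can grow linearly in the dimension. Open questions include the optimal constant for the logistic loss and the sample size needed to learn the convex set.
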